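# The Optimal Coverage Error of Private Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** On clusters of diameter $r$, the best known guarantee for Private Evolution (PE) stops at distance $O(\lambda r)$ from the data, where $\lambda$ is the effective rank of the generator. The guarantee does not improve with more data. We ask whether this floor is real, and we determine its height. With $N$ generator calls, the optimal coverage error under differential privacy is $\Theta(r\sqrt{\lambda/\log N})$, for budgets ranging from polynomial to exponential in $\lambda$. The lower bound applies to every private algorithm that outputs generated points, although without privacy the error can be made arbitrarily small. The upper bound comes from a variant of PE that steers the generator toward virtual targets. We also show that the existing geometry-aware algorithm can stall at distance $\tilde\Omega(\lambda r)$, so the improvement requires a new algorithm.

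## 1 Introduction

Private Evolution [LGK+24, XLB+24] builds differentially private (DP) synthetic data from the outputs of a foundation model. It repeatedly asks the model for variations of its current samples and lets the private records vote on them. Distances are measured between embeddings, but the output has to be actual text or images. So even an algorithm that knows where the data lie must still get the generator to go there.

McMillan, Talwar and Zhou [MTZ26] model this difficulty with a *reachability* condition. Roughly, a $1/\lambda$ fraction of the generator's variance points toward each record. For well-separated clusters of diameter $r$, their algorithm GAPE outputs a point within $O(\lambda r)$ of every record.

This bound involves neither the sample size $n$ nor the privacy parameter. It also exceeds the cluster diameter by a factor of $\lambda$, even though every record is reachable. We ask:

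> *How close to a cluster can a private algorithm bring the generator, and what stops it from getting closer?*

Our first result shows that privacy itself creates a floor.

**Theorem 1.1** (Informal; see Theorem 3.1). *Every DP algorithm that makes $N$ generator calls and outputs generated points has worst-case coverage error $\Omega(r\sqrt{\lambda/\log(nN)})$. This holds for one cluster with a known center and a Gaussian generator.*

In private averaging, the error caused by privacy decays like $1/n$. Here, polynomially more data changes the bound only by a constant factor. Our second result shows that the bound is attained, logarithm included.

**Theorem 1.2** (Informal; see Theorem 4.2). *For every $t\le\lambda$, there is a DP variant of PE with coverage error $O(r\sqrt{\lambda/t})$ that makes $2^{O(t)}\cdot\tilde O(\lambda^2)$ generator calls per cluster. Its guarantees do not depend on the ambient dimension.*

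Taking $t=1$ already replaces $\lambda$ by $\sqrt\lambda$. Taking $t=\Theta(\log N)$ matches Theorem 1.1. One might hope that a sharper analysis of GAPE would give the same improvement. Our third result rules this out.

**Theorem 1.3** (Informal; see Theorem 5.1). *There is an instance satisfying the hypotheses of [MTZ26] on which GAPE stays at distance $\Omega(\lambda r/\log(nN))$ from every record. The same holds if its selection step is replaced by any private rule that keeps only candidates that received a vote.*

The failure is caused by putting large and small variations on the same ballot. Each record prefers a large move that suits it personally to a small move that helps the whole cluster.

In summary, our contributions are:

- a lower bound on coverage error for all private algorithms in this model;
- an algorithm that matches it up to a constant factor;
- a proof that the analysis of GAPE is tight up to one logarithm.

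## 2 Preliminaries

Appendix A states the privacy facts we use, and Appendix B discusses related work. Norms are Euclidean. The *coverage error* of a set $S$ on a dataset $D$ of $n$ records is $\max_{x\in D}\min_{z\in S}\|x-z\|$.

### 2.1 Generators and Clustered Data

A *generator* on $\Omega\subseteq\mathbb R^d$ assigns to each $y\in\Omega$ and $s>0$ a distribution $\mathrm{VarAPI}(y,s^2)$ on $\Omega$. This distribution has mean $y$ and covariance of trace $s^2$.

**Definition 2.1** (Reachable [MTZ26]). Let $\lambda\ge1$ and $0<c\le2$. A point $x$ is *$(\lambda,c)$-reachable* if the following holds for all $y\in\Omega\setminus\{x\}$ and all $s>0$. For $Z\sim\mathrm{VarAPI}(y,s^2)$ and $W=\langle Z-y,x-y\rangle$,
$$\operatorname{Var}W\ge s^2\|x-y\|^2/\lambda\qquad\text{and}\qquad\Pr\big[W\ge\sqrt{c\operatorname{Var}W}\big]\ge1/3.$$

For Gaussian variations, the second condition holds with $c=1/9$.

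**Assumption 1** (Reachability). Every record is $(\lambda,c)$-reachable.

**Assumption 2** (Well-clustered). The dataset is a union of clusters of diameter at most $r$. Records in different clusters are at distance at least $R$.

**Assumption 3** (Warm start). There is a public initial set $S^{(0)}\subseteq\Omega$ of at most $m$ points, with a point within $R/8$ of each cluster.

In [MTZ26], reachability is required along the run of GAPE, from each record's nearest synthetic point. Comparing different algorithms needs a condition that does not refer to a run, so Definition 2.1 quantifies over all $y$. This strengthens our lower bounds. Our upper bound uses this form of the condition, but only for one record in each cluster.

Throughout, $\Lambda=48\lambda/c$. The notation $\tilde O$ hides polylogarithmic factors in $n,m,\Lambda,R/r,1/\delta$ and $1/\beta$, where $\beta$ is the failure probability.

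### 2.2 API Algorithms

An *API algorithm with budget $N$* receives $D$, $S^{(0)}$ and the parameters above. It makes at most $N$ calls to the generator. Each call uses any scale, and its input is an initial point, an earlier answer, or a private record. The output is a nonempty set of initial points and answers.

The algorithm is *$(\varepsilon,\delta)$-DP* if its output is $(\varepsilon,\delta)$-DP for each fixed generator and initial set. We do not require the calls to be private, and we do not limit computation.

The next lemma restates the basic estimate of [MTZ26]. Call a step $\xi$ from $y$ *good for $x$* at length $\ell$ if $\|\xi\|\le\ell$ and $\langle\xi,x-y\rangle\ge2\ell^2$.

**Lemma 2.2.** *Let $x$ be reachable, let $\|x-y\|\ge\ell\sqrt\Lambda$, and let $Z\sim\mathrm{VarAPI}(y,\ell^2/12)$. Then $Z-y$ is good for $x$ with probability at least $1/4$.*

*Proof.* With probability at least $1/3$, we have $W\ge\ell\sqrt{c/(12\lambda)}\,\|x-y\|\ge2\ell^2$. By Markov's inequality, $\Pr[\|Z-y\|>\ell]\le1/12$. ∎

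A good step lowers $\|x-y\|^2$ by at least $3\ell^2$, so $O(\Lambda)$ good steps halve the distance. A non-private algorithm can follow each record separately. It reaches any coverage error $\alpha<r$ with $\tilde O(n\Lambda\log(2r/\alpha))$ calls.

## 3 A Floor for Every Private Algorithm

### 3.1 Main Theorem

**Theorem 3.1.** *Let $\varepsilon>0$, $\delta\le1/(100n)$ and $j=\lceil\log_2(10^4e^\varepsilon n^2N)\rceil$. Suppose $\lambda\ge2j$ and $R\ge8r\sqrt\lambda$. For every $(\varepsilon,\delta)$-DP API algorithm with budget $N$, there are a Gaussian generator on a subset of $\mathbb R^{j+3}$, an initial point, and a distribution $P$ with the following properties.*

1. *Every dataset drawn from $P^n$ is a single cluster satisfying Assumptions 1–3 with $c=1/9$.*
2. *With probability at least $0.9$ over $D\sim P^n$ and the run, every output point is at distance at least $\frac r6\sqrt{\lambda/j}$ from every record.*

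The generator is fixed before the data are drawn. Since all outputs are far from all records, the same bound holds for the 1-Wasserstein error.

### 3.2 Proof Outline

The population lies in a horizontal $j$-dimensional disk, and the initial point sits at height $H\approx r\sqrt{\lambda/j}$ above it. Suppose the current point is horizontally at least $r/4$ from every member of the population. Then purely horizontal variations already satisfy reachability. The generator therefore needs to allow descent only through small *doors* above the members.

An algorithm is unlikely to find a door by searching. It can easily find the doors above its own records. However, each door leaves a mark on all points descended from it, and publishing a marked point identifies a record. The full proof is in Appendix C.

The construction uses the fact that Assumption 1 promises nothing about points outside the data, such as the center of the cluster.

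## 4 Reaching the Floor via Virtual Targets

**What a vote certifies.** Let $\phi_x(z,z')=\|x-z\|^2-\|x-z'\|^2$. For records $x,x'$ in the same cluster,
$$|\phi_x(z,z')-\phi_{x'}(z,z')|=2|\langle x-x',z-z'\rangle|\le2r\|z-z'\|.\tag{1}$$
So records disagree less about candidates that are close to each other.

**Definition 4.1.** A point $z$ in a finite set $V\subset\mathbb R^d$ is *acceptable* for a cluster $C$ if $\phi_x(z,z')\le4r\|z-z'\|$ for all $x\in C$ and $z'\in V$.

Since $\|z-z'\|\le\|x-z\|+\|x-z'\|$, an acceptable point satisfies
$$\|x-z\|\le\min_{z'\in V}\|x-z'\|+4r\qquad\text{for all }x\in C.\tag{2}$$

We write $\mathrm{Vote}(V)$ for a private procedure that returns an acceptable point with high probability. Appendix D.2 gives two implementations. The *histogram vote* is the usual noisy nearest-neighbor histogram of PE. The *approval vote* uses the exponential mechanism and tolerates much longer ballots.

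### 4.1 Main Theorem

**Theorem 4.2.** *Let $\varepsilon,\delta,\beta\in(0,1)$, and let $t$ be an integer with $1\le t\le\Lambda$. Algorithm 2 is $(\varepsilon,\delta)$-DP and makes $\tilde O(m\,16^t\Lambda^2)$ generator calls. Under Assumptions 1–3, with probability at least $1-\beta$ its coverage error is at most*
$$97\,r\sqrt{\Lambda/t},$$
*provided every cluster has at least $n_0$ records. Here*

1. *$n_0=\tilde O\big((m+t\,16^t\sqrt\Lambda)/\varepsilon\big)$ with histogram votes;*
2. *$n_0=\tilde O\big((m+\sqrt{t\Lambda})/\varepsilon\big)$ with approval votes.*

For comparison, GAPE has error $100\lambda r/c$. It needs $R\ge400\lambda r/c$ and clusters of size $\tilde\Omega(m\sqrt\lambda/\varepsilon+n/m)$.

**Corollary 4.3.** *Fix $c\le1/9$, $\varepsilon\in(0,1)$ and $\beta=1/10$, and let $C_0$ be a sufficiently large constant. Suppose $\delta\le1/(100n)$, $R\ge8r\sqrt\lambda$, and*
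$$(2nm\lambda\log(R/r))^{C_0}\le N\le2^{\lambda/C_0}.$$
*There is $n_0=\tilde O(m+\sqrt{\lambda\log N})$ such that, for $n\ge n_0$ and clusters of size at least $n_0$, the optimal worst-case coverage error of a DP API algorithm with budget $N$ is $\Theta(r\sqrt{\lambda/\log N})$.*

*Proof.* For the upper bound, apply Theorem 4.2 with approval votes and $t=\lfloor\frac18\log_2N\rfloor$, so that $16^t\le\sqrt N$. For the lower bound, apply Theorem 3.1, where $j=O(\log N)$ and $2j\le\lambda$. ∎

For budgets polynomial in $n$, histogram votes suffice. For any fixed $\eta>0$, taking $16^t\approx n^\eta$ gives the optimal order of error with clusters of size $\tilde O((m+n^\eta\sqrt\lambda)/\varepsilon)$.

### 4.2 Algorithm and Proof Outline

**Short steps.** Let the ballot consist of $y$ and variations within distance $\ell\ge4r$ of $y$. If one of them is good for $x$, then an acceptable winner $z$ satisfies
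$$\|x-z\|^2\le\|x-y\|^2-3\ell^2+8r\ell\le\|x-y\|^2-\ell^2.$$
By Lemma 2.2, such progress is available down to distance $4r\sqrt\Lambda$. This accounts for the improvement from $\lambda$ to $\sqrt\lambda$.

**Virtual targets.** Looking $t$ steps ahead does not directly help. A path of good steps gains about $t\ell^2$, but it may travel a distance $t\ell$, so the disagreement in (1) also grows by a factor of $t$.

We instead keep only the direction of the path, and move a distance $\ell\sqrt t$ along it. The result is a vector that the generator never produced. We call it the *anchor*.

Since the generator cannot be called at the anchor, we steer a generated point $y$ toward a target $w$ that starts at the anchor. When steering stalls, a random variation has a constant chance of helping $x$ while failing to help $w$. Such a variation points from $w$ toward $x$, and we add it to $w$.

**Algorithm 1: $\mathrm{Probe}(y,a,\ell)$** (no access to the data)

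1. Set $w\leftarrow a$ and $b\leftarrow\lceil8\ln(16\Lambda)\rceil$.
2. For $i=1,\dots,t$:
   - (a) Draw a batch $y+\xi_1,\dots,y+\xi_b$ independently from $\mathrm{VarAPI}(y,\ell^2/12)$.
   - (b) *Steer.* If some $\xi_k$ has $\|\xi_k\|\le\ell$ and $\langle\xi_k,w-y\rangle\ge\ell^2$, set $y\leftarrow y+\xi_k$ and return to (a).
   - (c) *Stall.* Otherwise set $y_i\leftarrow y$. If $\|\xi_1\|\le\ell$, set $w\leftarrow w+\xi_1$.
3. Return the stall points $y_1,\dots,y_t$ and the direction $v=(w-a)/\|w-a\|$. If $w=a$, let $v$ be any unit vector.

With probability at least $16^{-t}$, a probe either stalls near $x$ or returns a direction whose margin is $\sqrt t$ times the step length $\ell$. Algorithm 2 runs many probes and lets the cluster choose among them. Its parameters $K=\tilde O(16^t)$ and $\tau_0$ are set in Appendix D.

**Algorithm 2: Anchored Private Evolution**

1. If $R\le768r\sqrt{\Lambda/t}$, return $S^{(0)}$.
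2. Release a noisy nearest-neighbor histogram on $S^{(0)}$. Among the points with count above $\tau_0$, keep a maximal $R/2$-separated set of *representatives*. If there are none, return $S^{(0)}$.
3. Set $\alpha\leftarrow R/14$ and $T\leftarrow\lfloor8\Lambda/t\rfloor+1$.
4. While $\alpha\ge48r\sqrt{\Lambda/t}$, run the following *phase* for all representatives $y$ in parallel, and then set $\alpha\leftarrow3\alpha/4$.
   - (a) Set $\ell\leftarrow\alpha/\sqrt\Lambda$, $h\leftarrow\ell\sqrt t$ and $a\leftarrow y$.
   - (b) For rounds $k=1,\dots,T$:
     - Run $K$ independent copies of $\mathrm{Probe}(y,a,\ell)$, each with its own copy of $y$.
     - Set $z_k\leftarrow\mathrm{Vote}(\{y\}\cup\{\text{returned stall points within }3\alpha\text{ of }y\})$.
     - Set $a\leftarrow\mathrm{Vote}(\{a+hv: v\text{ a returned direction}\})$.
     - Project $a$ onto the ball of radius $2\alpha$ around $y$.
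   - (c) Replace $y$ by the winner of a balanced knockout tournament among $z_1,\dots,z_T$. Each match is decided by $\mathrm{Vote}$.
5. Return the representatives.

Until some probe stalls within $\alpha$ of $x$, each round lowers $\|a-x\|^2$ by $h^2/2$. This cannot continue for $T$ rounds, so some $z_k$ is close to $x$. The tournament then finds a point that is nearly as close. Appendix D gives the details.

We do not know whether the $\sqrt{\log N}$ gain is possible when every ballot must consist of generated points.

## 5 Multiscale Variations Can Stall

Call an API algorithm a *multiscale PE* if it runs for $T$ iterations of the following form. The candidates are the current set $S$, together with $B\ge4\ln(3Tn/\beta)$ independent variations of each point of $S$ at each scale in a fixed list. The list contains every power of two $s^2\in[r^2,R^2]$. Some rule then selects a nonempty subset of the candidates as the next set. We require two properties:

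- The sequence of selected sets is $(1,\delta)$-DP.
- With probability at least $1-\beta$, every point ever selected is a nearest candidate of some record.

GAPE has this form under the hypotheses of its guarantee, because its threshold removes candidates without votes [MTZ26, Appendix F]. So does any variant that applies ranking or subsampling to the same thresholded histogram.

**Theorem 5.1.** *Let $\beta\le1/20$, $\delta\le1/(100n)$ and $j=\lceil8\ln(1200nN)\rceil$. Suppose $\lambda\ge(70j)^2$ and $R\ge\lambda r$. Draw the records independently and uniformly from the sphere of radius $r/2$ in $\mathbb R^j$.*

*There are a generator and an initial point, both independent of the data, that satisfy Assumptions 1–3 with $c=1/9$ and have the following property. For every multiscale PE with budget $N$, with probability at least $0.9$ every selected point is at distance at least $\lambda r/(400j)$ from every record.*

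For GAPE with $R=400\lambda r/c$ and constant $\beta$, we have $j=O(\log(nm\lambda))$. The theorem therefore applies for large $\lambda$ whenever $n,m\le e^{o(\sqrt\lambda)}$.

**Analysis.** The initial point lies on a sphere of radius $H\approx\lambda r/j$ around the cluster. Small variations can move inward, and they gain $O(H^2/\lambda)$ in squared distance. Larger variations can slide along the sphere.

Privacy prevents any selected point from lining up with a record. Each record therefore finds a slide that gains it $\Omega(Hr/j)$, which beats every inward move. The algorithm never leaves the sphere. The proof is in Appendix E.

## A Differential Privacy Preliminaries

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for all events $E$ and all $D,D'$ that differ by replacing one record. A nearest-neighbor histogram on $V$ counts the records nearest to each point of $V$, with ties broken by a fixed order.

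We use the following facts for $\varepsilon,\delta\in(0,1)$.

**Fact A.1** ([DR14, DRS22]). Releasing $Q$ adaptively chosen nearest-neighbor histograms is $(\varepsilon,\delta)$-DP if each count receives independent Gaussian noise of standard deviation $2\sqrt{Q\ln(1.25/\delta)}/\varepsilon$.

**Fact A.2** ([MT07, DR14]). Given $M$ candidates with scores of sensitivity one, the exponential mechanism is $\varepsilon_0$-DP. With probability at least $1-\beta$, it returns a candidate whose score is within $(2/\varepsilon_0)\ln(M/\beta)$ of the maximum. An adaptive composition of $Q$ such selections is $(\varepsilon,\delta)$-DP for some $\varepsilon_0=\Theta(\varepsilon/\sqrt{Q\ln(2/\delta)})$.

## B Related Works

**Private Evolution.** Lin et al. [LGK+24] introduced PE and analyzed repeated records, which is the case $r=0$. González, Fanti and Ramdas [GFR25] proved Wasserstein convergence for a Gaussian generator. They also gave a packing lower bound against approximating every individual record, which does not involve the generator. Humphries, Lin and Yekhanin [HLY26] address vote splitting when PE is used for $k$-means.

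The closest work is [MTZ26]. The model, Lemma 2.2 and the threshold argument in our initialization come from it. To our knowledge, its $O(\lambda r)$ bound was the best available, and no lower bound growing with $\lambda$ was known.

**Unrestricted outputs.** If arbitrary vectors may be output, then at constant $\varepsilon$ about $\sqrt d/\gamma$ records are necessary and sufficient to average a cluster to within $\gamma r$, for $\gamma\ge1$ and up to logarithms [TCK+22, PTU24]. The recent intrinsic-dimension mechanisms of [He26, ZAYA26] also output arbitrary vectors. The barrier in Theorem 3.1 arises because the output must be generated.

**Techniques.** Our proofs build on several earlier ideas.

- The target update uses the perceptron potential [Nov62]. Guessing a bounded number of updates is familiar from core-set algorithms [BHI02].
- Voting on vectors that are not embeddings of samples already occurs in the lookahead heuristic of [LGK+24].
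- Selection with imprecise comparisons is studied in [AFHN16].
- The marks in Theorem 3.1 play the role of signatures in cryptographic hardness results for synthetic data [DNR+09].
- Theorem 5.1 is in the spirit of McKelvey's theorem on agenda control in spatial voting [McK76], which it does not use.

## C Proof of Theorem 3.1

### C.1 The Instance

Set $H=\frac r6\sqrt{\lambda/j}$ and $L=100n^2$. Fix pairwise non-parallel unit vectors $e_1,\dots,e_L\in\mathbb R^2$. Write points as $(p,\eta,\mu)\in\mathbb R^j\times\mathbb R\times\mathbb R^2$, and call $\eta$ the *height*. Define
$$\Omega_i=\mathbb R^j\times\mathbb R\times\mathbb Re_i,\qquad\Omega=\bigcup_{i\le L}\Omega_i.$$
A point is *unmarked* if $\mu=0$. Otherwise it lies in exactly one $\Omega_i$, and we say it has *mark $i$*.

Draw $p_1,\dots,p_L$ independently and uniformly from the ball of radius $r/2$ in $\mathbb R^j$. Let $P$ be uniform on the points $x_i=(p_i,0,0)$. The initial point is $(0,H,0)$. The support of $P$ has diameter at most $r$, and $H+r/2\le R/8$. So Assumptions 2 and 3 hold.

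*Door $i$* is the set of unmarked points with $\|p-p_i\|<r/4$. A variation of $y$ adds isotropic Gaussian noise of total variance $s^2$ in a subspace chosen as follows.

1. If $y$ has mark $i$, or $i$ is the least index of a door containing $y$, use $\Omega_i$.
2. Otherwise, if $|\eta|\le H$, use $\mathbb R^j\times\{0\}\times\{0\}$.
3. Otherwise, use $\mathbb R^j\times\mathbb R\times\{0\}$.

We check that every $x_k$ is $(\lambda,1/9)$-reachable. In cases 1 and 3, the subspace contains $x_k-y$ and has dimension at most $j+2\le\lambda$. In case 2 we have $\|p-p_k\|\ge r/4$, so
$$\frac{s^2\|x_k-y\|^2}{\operatorname{Var}W}=j\left(1+\frac{\eta^2}{\|p-p_k\|^2}\right)\le j+\frac{4\lambda}9\le\lambda.$$
The second condition of Definition 2.1 holds because $W$ is Gaussian. Call this generator $G$.

### C.2 Putting It Together

A call in case 1 almost surely returns a marked point. This includes every call on a record. Any other call on a point of height $H$ returns an unmarked point of height $H$. By induction, almost surely every possible output is marked or has height $H$. It therefore suffices to bound the probability of a marked output.

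The $n$ sampled indices are distinct except with probability at most $n^2/(2L)=1/200$. Condition on a distinct choice of indices. For each $i\le L$, let $E_i$ be the event that some output has mark $i$. Let $D^{(i)}$ be $D$ with $x_i$ replaced by the origin if $i$ was sampled, and $D$ itself otherwise. For fixed $p_1,\dots,p_L$, privacy gives
$$\Pr[\mathcal A^G(D)\in E_i]\le e^\varepsilon\Pr[\mathcal A^G(D^{(i)})\in E_i]+\delta\cdot\mathbf 1[i\text{ was sampled}].\tag{3}$$

Let $G^{(i)}$ be the generator on $\Omega$ obtained by deleting door $i$. It agrees with $G$ outside that door. Hence the runs $\mathcal A^G(D^{(i)})$ and $\mathcal A^{G^{(i)}}(D^{(i)})$ can be coupled to agree until the first call inside door $i$. Mark $i$ cannot appear before such a call.

The second run is independent of $p_i$. By a comparison of volumes, each of its calls lies in door $i$ with probability at most $2^{-j}$. Averaging over the $p_k$, we obtain
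$$\Pr[\mathcal A^G(D^{(i)})\in E_i]\le N2^{-j}.$$

Now sum (3) over $i$. The probability of a marked output is at most
$$\frac1{200}+Le^\varepsilon N2^{-j}+n\delta\le\frac1{200}+\frac1{100}+\frac1{100}<0.1.$$
Some fixed choice of $p_1,\dots,p_L$ attains this bound. ∎

## D Proof of Theorem 4.2

If Algorithm 2 stops in step 1, its error is at most $R/8+r\le97r\sqrt{\Lambda/t}$. We may therefore assume $R>768r$.

The number of phases is a data-independent integer $J=O(\log(R/r))$. Each representative takes part in at most $Q=3TJ=\tilde O(\Lambda/t)$ votes. Set
$$K=\lceil16^t\ln(3nQ/\beta)\rceil,\qquad M=Kt+1.$$
Every ballot has at most $M$ candidates.

### D.1 Margin Amplification

**Lemma D.1.** *Let $\alpha=\ell\sqrt\Lambda$ and $\|y-a\|\le2\alpha$. Then $\mathrm{Probe}(y,a,\ell)$ draws at most $8\Lambda$ batches. If $x$ is reachable, then with probability at least $16^{-t}$ one of the following holds:*

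1. *some stall point is within $\alpha$ of $x$;*
2. *$\langle v,x-a\rangle\ge\ell\sqrt t$.*

*Proof.* **Number of batches.** Initially $\|y-w\|^2\le4\Lambda\ell^2$. Each steering step lowers this quantity by at least $2\ell^2-\ell^2=\ell^2$. An update of $w$ uses a step with $\|\xi_1\|\le\ell$ and $\langle\xi_1,w-y\rangle<\ell^2$, so it raises the quantity by at most $3\ell^2$. There are thus at most $4\Lambda+3t$ steering steps and at most $4\Lambda+4t\le8\Lambda$ batches.

**Lucky stalls.** Call a stall *lucky* if $\|y-x\|<\alpha$ or $\xi_1$ is good for $x$. Condition on the history through the previous stall. At each later batch, let $\pi$ be the probability that a single draw satisfies the steering condition.

A batch with $\pi>1/8$ stalls with probability at most $e^{-b/8}\le1/(16\Lambda)$. By a union bound, the next stall occurs at a batch with $\pi\le1/8$ with probability at least $1/2$.

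Given that such a batch stalls, $\xi_1$ is a single draw conditioned on not steering. If $\|y-x\|\ge\alpha$, Lemma 2.2 shows that it is good with probability at least $1/4-\pi\ge1/8$. So the next stall is lucky with probability at least $1/16$. All $t$ stalls are lucky with probability at least $16^{-t}$.

**The margin.** Suppose all stalls are lucky and conclusion 1 fails. At each stall, $\xi_1$ is good and does not steer. Thus $\|\xi_1\|\le\ell$ and
$$\langle\xi_1,x-w\rangle=\langle\xi_1,x-y\rangle-\langle\xi_1,w-y\rangle\ge\ell^2.$$
Each update therefore lowers $\|x-w\|^2$ by at least $\ell^2$.

Let $\Delta=w-a$ at the end of the probe. Then $\|x-a-\Delta\|^2\le\|x-a\|^2-t\ell^2$. In particular $\Delta\ne0$, and
$$2\langle\Delta,x-a\rangle\ge\|\Delta\|^2+t\ell^2\ge2\|\Delta\|\,\ell\sqrt t.$$
Dividing by $2\|\Delta\|$ gives conclusion 2. ∎

Call a probe *successful* if one of the two conclusions holds.

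### D.2 Private Votes

In each vote, every representative submits one ballot. Call the vote *separated* if:

- there is one representative per cluster;
- each representative was initially within $R/7$ of all records of its cluster;
- each of its candidates is at distance less than $R/2$ from all those records.

By Assumption 2, each candidate is then at distance more than $R/2$ from the records of every other cluster.

**Lemma D.2.** *Under either implementation below, the $Q$ votes are together $(\varepsilon/2,\delta/2)$-DP. Suppose the clusters have the sizes required in Theorem 4.2. In a separated vote, each winner is acceptable for its cluster except with probability at most $\beta/(3nQ)$.*

*Proof.* **Histogram votes.** Release one nearest-neighbor histogram on the union of the ballots, with noise level $\sigma=4\sqrt{Q\ln(2.5/\delta)}/\varepsilon$. Each ballot is won by its candidate with the largest noisy count. Privacy follows from Fact A.1.

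Let $\tau=\sigma\sqrt{2\ln(6nMQ/\beta)}$. Except with probability at most $\beta/(3nQ)$, all noise values on a given ballot have magnitude at most $\tau$. In a separated vote, every record votes on the ballot of its own cluster $C$.

If $|C|>2M\tau$, some candidate has more than $2\tau$ true votes, so the winner has at least one. The winner is then a nearest candidate of some record of $C$, and it is acceptable by (1). Finally, $2M\tau=\tilde O(t\,16^t\sqrt\Lambda/\varepsilon)$.

**Approval votes.** Assign each record to its nearest initial representative. A record $x$ *approves* a candidate $z$ on its ballot $V$ if $\phi_x(z,z')\le2r\|z-z'\|$ for all $z'\in V$. Apply the exponential mechanism to the approval counts.

Replacing a record changes the inputs of at most two representatives, and hence of at most $2Q$ selections. Fact A.2 gives privacy with $\varepsilon_0=\Theta(\varepsilon/\sqrt{Q\ln(4/\delta)})$.

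In a separated vote, the records assigned to a representative are exactly its cluster $C$. By (1), a nearest candidate of any one record of $C$ is approved by all of $C$. Suppose
$$|C|>(2/\varepsilon_0)\ln(3nMQ/\beta)=\tilde O(\sqrt{t\Lambda}/\varepsilon).$$
Then the winner has at least one approval, except with the stated probability. A second application of (1) shows that it is acceptable. ∎

### D.3 Contraction in One Phase

**Lemma D.3.** *Let $x$ be a reachable record, and suppose a phase starts with $\|y-x\|\le2\alpha$. Suppose every round contains a successful probe, and every winner is acceptable for the cluster of $x$. Then the phase ends with $\|y-x\|\le3\alpha/2$.*

*Proof.* Put $q=\sqrt{\Lambda/t}\ge1$. The loop condition gives $\alpha\ge48rq$, so $h=\alpha/q\ge48r$.

Suppose that no stall point of the phase is within $\alpha$ of $x$. Then each round returns a direction $v^*$ with $\langle v^*,x-a\rangle\ge h$. The winning anchor $a+hv$ is acceptable and lies within $2h$ of $a+hv^*$. Hence
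$$\|x-a-hv\|^2\le\|x-a-hv^*\|^2+8rh\le\|x-a\|^2-h^2+8rh\le\|x-a\|^2-\frac{h^2}2.$$
The projection cannot increase the distance to $x$, because the ball contains $x$. Initially $\|x-a\|^2\le4\alpha^2$, while $Th^2/2>4\alpha^2$. This is a contradiction.

So some stall point is within $\alpha$ of $x$. It is within $3\alpha$ of $y$ and therefore appears on a ballot. By (2), some $z_k$ is within $\alpha+4r$ of $x$.

Again by (2), each level of the tournament raises the smallest remaining distance to $x$ by at most $4r$. Since $T\le9q^2$, we have $1+\lceil\log_2T\rceil\le6q$. The winner is therefore within $\alpha+24rq\le3\alpha/2$ of $x$. ∎

### D.4 Putting It Together

**Privacy and cost.** In step 2, use noise level $\sigma_0=4\sqrt{\ln(2.5/\delta)}/\varepsilon$ and threshold $\tau_0=\sigma_0\sqrt{2\ln(6m/\beta)}$. This step is $(\varepsilon/2,\delta/2)$-DP by Fact A.1. Together with Lemma D.2, this proves privacy. All generator calls are post-processing.

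The projection ensures $\|y-a\|\le2\alpha$ on every input. By Lemma D.1, the number of calls is always at most $mJTK\cdot8\Lambda b=\tilde O(m\,16^t\Lambda^2)$.

**Initialization.** With probability at least $1-\beta/3$, all noise values in step 2 have magnitude at most $\tau_0$. Every point above the threshold is then a nearest initial point of some record. It is therefore within $R/8+2r\le R/7$ of all records in that cluster.

Each cluster of size greater than $2m\tau_0=\tilde O(m/\varepsilon)$ contributes such a point, by the pigeonhole principle. Two points for the same cluster are within $2R/7$ of each other. Two points for different clusters are at least $5R/7$ apart. So step 2 keeps exactly one representative per cluster.

**Induction.** Fix one reachable record $x$ in each cluster. The invariant $\|y-x\|\le2\alpha$ holds initially, since $\alpha=R/14$.

All candidates in a phase lie within $3\alpha$ of $y$. For anchor candidates, this uses $h\le\alpha$. Under the invariant, all candidates therefore lie within $5\alpha+r<R/2$ of every record of the cluster. So the votes of that phase are separated.

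A round has no successful probe with probability at most $(1-16^{-t})^K\le\beta/(3nQ)$. There are at most $n$ clusters. Take a union bound over rounds and votes up to the first failure, and include the initialization. With probability at least $1-\beta$, the hypotheses of Lemma D.3 hold in every phase.

That lemma preserves the invariant when $\alpha$ becomes $3\alpha/4$. At termination, $\|y-x\|<96r\sqrt{\Lambda/t}$. Every record of the cluster is within $r$ of $x$, which gives the stated coverage error. ∎

## E Proof of Theorem 5.1

We use two facts about a uniform unit vector $u\in\mathbb R^k$, for $k\ge3$. First, $\Pr[u_1\ge1/2]\le e^{-k/8}$ [Bal97, Lemma 2.2]. Second, the density of $u_1$ is at most $\Gamma(k/2)/(\sqrt\pi\,\Gamma((k-1)/2))\le\sqrt{k/(2\pi)}$. The second fact gives
$$\Pr\big[u_1\ge1/(2\sqrt k)\big]\ge1/4.\tag{4}$$

### E.1 The Instance

Set $\theta=3/\sqrt\lambda$ and $H=\lambda r/(200j)$. The hypothesis on $\lambda$ gives $H\ge r/\theta$ and $2\theta\le1/(2\sqrt j)$. The initial point is any point of norm $H$. Assumptions 2 and 3 hold, with a single cluster.

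For $\|y\|<r/\theta$, let variations be isotropic Gaussians in $\mathbb R^j$. For $\|y\|\ge r/\theta$, draw a uniform unit vector $u\perp y$ and set
$$\zeta=s\left(-\gamma\frac y{\|y\|}+\sqrt{1-\gamma^2}\,u\right),\qquad
\gamma=\begin{cases}s/(2\|y\|)&\text{if }2\theta\|y\|\le s\le\|y\|,\\ \theta&\text{otherwise.}\end{cases}$$
Return $y+\zeta$ or $y-\zeta$ with equal probability. The mean is $y$ and the total variance is $s^2$. In the first case for $\gamma$, we have $\|y+\zeta\|=\|y\|$, and we call $y+\zeta$ a *slide*.

Every $x$ with $\|x\|\le r/2$ is $(\lambda,1/9)$-reachable. In the Gaussian region, this follows from $j\le\lambda$. Elsewhere, $\gamma\|y\|\ge r$ and $|\langle\zeta,x\rangle|\le sr/2$, so
$$\tfrac12s\gamma\|y\|\le\langle\zeta,x-y\rangle\le\tfrac32s\gamma\|y\|.\tag{5}$$
Thus $W\ge\frac13\sqrt{\operatorname{Var}W}$ with probability $1/2$. Also $\|x-y\|\le\frac32\|y\|$, which gives $s^2\|x-y\|^2/\operatorname{Var}W\le9/\gamma^2\le\lambda$.

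### E.2 Slides Win the Vote

Let $\|y\|=H$, and let $x$ be a record. The *gain* of a variation $z$ of $y$ is $\|x-y\|^2-\|x-z\|^2$. Say that $x$ and $y$ are *unaligned* if $|\langle x,y\rangle|\le r\|y\|/4$.

**Lemma E.1.** *Every variation that is not a slide has gain less than $21H^2/\lambda$. If $x$ and $y$ are unaligned and $s^2\in[H^2/(4j),H^2/j]$, then with probability at least $1/8$ a variation is a slide with gain at least $25H^2/\lambda$.*

*Proof.* By (5), the gain of $y-\zeta$ is negative. If $y+\zeta$ is not a slide, then $\gamma=\theta$, and its gain is at most
$$3s\theta H-s^2\le\tfrac94\theta^2H^2<21H^2/\lambda.$$

For the second claim, write $s=\omega H/\sqrt j$ with $\omega\in[1/2,1]$. Then $2\theta H\le s\le H$, so $\gamma=s/(2H)\le1/2$ and $y+\zeta$ is a slide.

The component of $x$ orthogonal to $y$ has norm at least $\sqrt3r/4$. By (4), with probability at least $1/8$ the variation is $y+\zeta$ and $\langle u,x\rangle\ge\sqrt3r/(8\sqrt j)$. Its gain is then
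$$2\langle\zeta,x\rangle\ge\frac{3sr}{8\sqrt j}-\frac{s^2r}{4H}=\frac{Hr}j\left(\frac{3\omega}8-\frac{\omega^2}4\right)\ge\frac{Hr}{8j}=\frac{25H^2}\lambda.\qquad∎$$

### E.3 Putting It Together

We exclude three events.

**An initial or selected point is aligned with a record.** There are at most $N+1\le2N$ such points. If a record $x_i$ is replaced by the origin, the run becomes independent of $x_i$. Each point of that run is aligned with $x_i$ with probability at most $2e^{-j/8}$. Privacy and a union bound over the records show that the event has probability at most
$$n\big(4eNe^{-j/8}+\delta\big)\le0.02.$$

**A record misses its slide.** Consider an iteration in which the current set lies on the sphere of radius $H$. Consider a record $x$ that is unaligned with its nearest current point $y$. The interval $[H^2/(4j),H^2/j]$ lies in $[r^2,R^2]$ and contains at least two powers of two. So at least $2B$ variations of $y$ use a scale covered by Lemma E.1.

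The probability that none is a slide with gain at least $25H^2/\lambda$ is at most $(7/8)^{2B}\le\beta/(3Tn)$. Over all records and iterations, these events have total probability at most $\beta/3$.

**A candidate without a vote is selected.** This has probability at most $\beta$, by the definition of a multiscale PE.

The three probabilities sum to less than $0.1$. Suppose none of the events occurs, and suppose the current set lies on the sphere. Let $x$ be a record and $y$ its nearest current point.

Some slide has squared distance at most $\|x-y\|^2-25H^2/\lambda$ from $x$. Any candidate off the sphere is a variation of some current point $y'$ and is not a slide. Its squared distance from $x$ is therefore greater than
$$\|x-y'\|^2-21H^2/\lambda\ge\|x-y\|^2-21H^2/\lambda.$$
So every vote goes to a point on the sphere, and the next set lies on the sphere as well.

By induction, every selected point has norm $H$. Its distance from every record is at least $H-r/2\ge H/2=\lambda r/(400j)$. ∎
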